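# Learning in Repeated Large Games with Little or No Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Smorodinsky (1997) derived weak merging, and convergence to Nash equilibrium in repeated games with large type spaces, from two conditions. Neighborhoods of the truth must have positive prior probability, and the rest of the prior must be separated from the truth at a positive fraction of the stages. We show that the first condition alone gives both conclusions for almost every type profile, in arbitrary type spaces (in games, with independent types and finite action sets). We then determine what separation adds. Suppose that the types fill a $d$-dimensional cube, the prior density is bounded below, and the square roots of the action probabilities are Lipschitz in the type, uniformly over histories. Then separation of strength $c\log n$ in $n$ stages confines failure to a set of Hausdorff dimension at most $d-2c$, and excludes it if $c>d/2$. In a coin-tossing model with one added type, every null set allowed by this bound occurs. Both statements come from a description of the exceptional sets for compact, equicontinuous families.

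## 1. INTRODUCTION

Suppose that the players of a discounted repeated game privately receive independent types and then follow an equilibrium of the incomplete information game. Each optimizes against an average of the opponents' types, and so need not be optimizing against the types who are present. One would like to know whether observing the play removes this discrepancy.

Kalai and Lehrer (1993a) showed that it does if the true distribution of play is absolutely continuous with respect to the beliefs. With a continuum of types this assumption typically fails. Lehrer and Smorodinsky (1997), henceforth LS, replaced it by *accommodation*, which has two parts. The belief must give positive weight to every neighborhood of the truth. The remainder must split into finitely many pieces, each of which forecasts noticeably differently from the truth at a positive fraction of the stages. The second part is called *separation*.

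Separation is restrictive. Think of a player who tosses a coin of unknown bias, and add one type who behaves like a fair coin except at rare dates. If the true coin is fair, the new type is neither near the truth nor separated from it. There are examples in which such a type spoils learning, so the condition cannot simply be ignored. The present paper determines how much of it is needed.

*For almost every type, no separation is needed.* If neighborhoods have positive probability, then the belief weakly merges to the truth for almost every parameter (Theorem B). No topology, identifiability or stationarity is assumed. "Almost every" cannot be improved here, even under the full parametric hypothesis of LS as printed (Example 3.2).

*For a given type, separation need only outpace the likelihood deficit of the belief* (Theorem A). The LS theorem on accommodating beliefs is the case of a sublinear deficit and linear separation.

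*The rate of separation determines the exceptional set.* For compact type spaces with equicontinuous strategies, the types that are separated at a given rate and still not learned form a *thin* set. This means that one alternative forecast outperforms the belief at that rate, with positive probability under each of them (Theorem C). Conversely, if the rate has vanishing increments, every thin set of separated types becomes exceptional once we add a common coin and one new type (Theorem D). For the $d$-dimensional models of the abstract this yields the bound $d-2c$, together with its exact converse for coins. In particular, all types in such a model are learned if each wrong type either agrees with the truth asymptotically or, for some $\delta$, differs from it by more than $\delta$ in at least $(d/\delta^2)\log n$ of the first $n$ stages for all large $n$.

Section 2 describes the game. Section 3 states the results on merging and Section 4 proves them. Section 5 turns them into results on convergence to Nash equilibrium of the realized game (Theorem E). Two lemmas are proved in the Appendix.

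Without separation, Lehrer and Smorodinsky (1996) obtained merging along a set of stages of density one. Theorem B obtains it along all stages, for almost every type. Noguchi (2015) characterized the sets of measures with which *some* prior weakly merges. Our use of countably many approximating rules is in the spirit of his conditioning rules, but our prior is given. Jackson, Kalai and Smorodinsky (1999) studied almost-everywhere learnability through mixing properties of the belief. Sandroni (1998) and Norman (2022) gave other conditions for Nash convergence. Jordan (1995) showed that *expectations* approach equilibrium without any neighborhood condition, while Foster and Young (2001) showed that actual play need not. Our conclusions concern actual play.

Several ideas are borrowed. The proof of Theorem A follows the pattern of Schwartz (1965), developed by Walker (2004) and Ghosal and van der Vaart (2007). The passage from a null set of paths to a null set of parameters is that of Doob (1949). The dimension bound is related to the fact that a Bayes mixture can be substantially outperformed only on a null set of parameters (Rissanen, 1984; Barron and Hengartner, 1998), and to the betting description of Hausdorff dimension (Lutz, 2003). Components that fit well but err rarely appear in Kalai and Lehrer (1994), in LS, and in Ryabko and Hutter (2006). The step from merging to equilibrium is due to Kalai and Lehrer (1993b) and LS.

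## 2. THE MODEL

### 2a. *The Game*

There are finitely many players. Player $i$ has a finite action set $A_i$, a discount factor $\lambda_i\in(0,1)$, and a type $t_i$ drawn from a probability space $(T_i,F_i)$. His stage payoff is $u_i^{t_i}:A\to\mathbb R$, where $A=\prod_iA_i$. Types are independent, so the profile $t\in T=\prod_iT_i$ has law $F=\bigotimes_iF_i$. Actions are publicly observed. A play path is $\omega=(\omega_1,\omega_2,\dots)$, and $\omega^s$ denotes its first $s$ coordinates.

LS also admit countable action sets. We do so in Sections 3 and 4, but the compactness argument of Section 5, like theirs, needs finite ones.

### 2b. *Strategies and Equilibrium*

A plan $f$ assigns to each type $t_i$, measurably, a behavior strategy $f_i^{t_i}$. Let $\mu_t$ be the distribution of play under $f^t=(f_i^{t_i})_i$, and let $\mu_T=\int\mu_t\,dF(t)$.

Write $\pi_i(t_i,h)$ for the product of the probabilities that $f_i^{t_i}$ gives to $i$'s own actions along the history $h$. The expected strategy of player $i$ is
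$$\bar f_i(\cdot\mid h)=\frac{\int\pi_i(t_i,h)\,f_i^{t_i}(\cdot\mid h)\,dF_i}{\int\pi_i(t_i,h)\,dF_i},$$
defined arbitrarily when the denominator vanishes. By independence, $\bar f=(\bar f_i)_i$ induces $\mu_T$, and facing randomly drawn opponents is equivalent to facing $\bar f_{-i}$.

The plan is an *equilibrium* if every $f_i^{t_i}$ is a best response to $\bar f_{-i}$ for the discounted payoff of type $t_i$. A *complete information Nash equilibrium* (CINE) at $t$ is a Nash equilibrium of the repeated game with payoffs $(u_i^{t_i})_i$.

### 2c. *Convergence of Play*

Two strategy profiles *play $(\varepsilon,l)$-like* each other if the probabilities they give to any set of histories of length $l$ differ by less than $\varepsilon$.

**DEFINITION 2.1.** *Play converges at $t$* if, for every $\varepsilon>0$ and $l$, $\mu_t$-almost surely, the continuation of $f^t$ after $\omega^s$ plays $(\varepsilon,l)$-like some CINE at $t$ for all large $s$.

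## 3. WEAK MERGING OF MEASURES

In this section $A$ is any finite or countable set. A *rule* $\mu$ assigns a distribution $\mu(\cdot\mid h)$ on $A$ to every finite history $h$. It induces a measure on $A^{\mathbb N}$, also written $\mu$, and $\mu(h)$ is the probability of $h$. A measure is regarded as a rule by fixing its forecasts after null histories arbitrarily.

With $\|p-q\|=\max_{B\subset A}|p(B)-q(B)|$, put
$$e_s(\nu,\mu)=\|\nu(\cdot\mid\omega^s)-\mu(\cdot\mid\omega^s)\|,\qquad N_n(\nu,\mu;\delta)=\#\{0\le s<n:\ e_s(\nu,\mu)>\delta\}.$$
The dependence on $\omega$ is suppressed.

**DEFINITION 3.1.** The belief $\tilde\mu$ *weakly merges* to $\mu$ if, $\mu$-a.s., $\tilde\mu(\omega^s)>0$ for all $s$ and $e_s(\tilde\mu,\mu)\to0$.

We recall the terms of LS. A rule $\nu$ is *asymptotically $\varepsilon$-near* $\mu$ if, $\mu$-a.s., $\nu(\omega^s)>0$ for all $s$ and
$$\left|\frac{\nu(\omega_{s+1}\mid\omega^s)}{\mu(\omega_{s+1}\mid\omega^s)}-1\right|<\varepsilon\quad\text{for all large }s.$$
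(Positivity is implicit in LS, where these are conditional probabilities.) It has the *separation property* if, for some $\delta>0$, $\liminf_n N_n(\nu,\mu;\delta)/n>0$ $\mu$-a.s. The belief *accommodates* $\mu$ if, for each $\varepsilon$, it is a finite mixture of an asymptotically $\varepsilon$-near measure, with positive weight, and of measures with the separation property.

To grade separation, let $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ and
$$\kappa(\delta)=\min\{\mathrm{kl}(p,q):\ p,q\in[0,1],\ p-q\ge\delta\},\qquad 0<\delta<1.$$
This function is finite and nondecreasing. It is left-continuous, because $\mathrm{kl}$ is lower semicontinuous on the compact square. By Pinsker's inequality, $\kappa(\delta)\ge2\delta^2$.

**DEFINITION 3.2.** A *rate* is a positive nondecreasing sequence $g(n)\to\infty$. The *separation index* of $\nu$ and $\mu$ at $\omega$ is
$$\sigma_g(\nu,\mu)=\sup_{0<\delta<1}\ \kappa(\delta)\liminf_{n}\frac{N_n(\nu,\mu;\delta)}{g(n)}.$$
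We write "$\log$" for the rate $\log(n+1)$.

**THEOREM A.** *Let $\tilde\mu(h)>0$ whenever $\mu(h)>0$, let $g$ be a rate, and put*
$$\Delta=\limsup_n\frac1{g(n)}\log\frac{\mu(\omega^n)}{\tilde\mu(\omega^n)}.$$
*Suppose that for every $\varepsilon>0$ the belief $\tilde\mu$ is a finite mixture of measures $\nu_j$ such that, $\mu$-a.s., each $j$ satisfies*
$$\limsup_s e_s(\nu_j,\mu)\le\varepsilon\qquad\text{or}\qquad\sigma_g(\nu_j,\mu)>\Delta.$$
*Then $\tilde\mu$ weakly merges to $\mu$.*

*Remark 3.1.* This contains Theorem A of LS. Suppose $\nu$ is asymptotically $\varepsilon$-near $\mu$. Let $B_s$ be the set of outcomes $a$ with $\mu(a\mid\omega^s)>0$ at which the ratio of the two forecasts differs from $1$ by at least $\varepsilon$. The event $\omega_{s+1}\in B_s$ occurs finitely often, so the conditional Borel–Cantelli lemma gives $\mu(B_s\mid\omega^s)\to0$. Since $e_s(\nu,\mu)\le\varepsilon+\mu(B_s\mid\omega^s)$,
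$$\limsup_s e_s(\nu,\mu)\le\varepsilon\qquad\mu\text{-a.s.}\tag{1}$$
Also, $\nu(\omega^n)/\mu(\omega^n)$ is at least a positive random multiple of $(1-\varepsilon)^n$. Thus, for $g(n)=n$, accommodation gives $\Delta\le0$, while the separation property gives $\sigma_g>0$.

**EXAMPLE 3.1.** If nothing is known beyond nearness, no sublinear rate can replace $n$. The construction adapts Example 3.1 of LS. Given $g(n)=o(n)$, choose a set of stages whose counting function satisfies $k(n)=o(n)$ and $k(n)/g(n)\to\infty$. Let $\mu$ always produce $1$. Let $\nu$ toss a fair coin at the chosen stages and produce $1$ at the others. For $m\ge2$, give the i.i.d. coin with success probability $1-1/m$ the weight
$$2^{-m}\inf_{n\ge0}4^{-k(n)}(1-1/m)^{-n}>0,$$
and give $\nu$ the remaining weight.

The coins with $m>1/\varepsilon$ form an $\varepsilon$-near component, the other coins have the separation property, and $\sigma_g(\nu,\mu)=\infty$. But the coins together give $n$ ones probability at most $4^{-k(n)}$, whereas $\nu$ gives them probability $2^{-k(n)}$. The posterior of $\nu$ tends to one, and merging fails.

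We now pass to parametric beliefs. A *family* consists of a probability space $(\Theta,F)$ and rules $\mu_\theta$ depending measurably on $\theta$. If $F(U)>0$, put $\mu_U=F(U)^{-1}\int_U\mu_\theta\,dF$. The belief is $\mu_\Theta$.

LS call $\Theta$ accommodating if for every $\theta$ and $\varepsilon$ there is a set $U$ such that:

(i) all members of $U$ are asymptotically $\varepsilon$-near $\mu_\theta$;

(ii) $F(U)>0$;

(iii) the complement of $U$ splits into finitely many sets of positive measure whose averages have the separation property with respect to $\mu_\theta$.

**DEFINITION 3.3.** The prior $F$ is *diffuse* if, for $F$-a.e. $\theta$ and $\mu_\theta$-a.e. $\omega$,
$$F\{\theta':\ \limsup_s e_s(\mu_{\theta'},\mu_\theta)\le\varepsilon\}>0\qquad\text{for every }\varepsilon>0.$$

By (1) and Fubini's theorem, (i) and (ii) imply that $F$ is diffuse. Moreover, *every* prior is diffuse when the rules $\mu_\theta$ form a separable set for the uniform distance $\sup_h\|\nu(\cdot\mid h)-\mu(\cdot\mid h)\|$. Indeed, countably many balls of diameter at most $\varepsilon$ cover the set, and almost every $\theta$ lies in one of positive measure.

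**THEOREM B.** *If $F$ is diffuse, then $\mu_\Theta$ weakly merges to $\mu_\theta$ for $F$-almost every $\theta$. In particular, (i) and (ii) suffice for this conclusion.*

Some condition is needed: a uniform prior on deterministic binary sequences learns none of them. The next example shows that adding (iii) does not remove the exceptional set.

**EXAMPLE 3.2.** Let $\Theta=\{3,4,\dots\}\cup\{\infty\}$, with $F(k)=2^{2-k}$ and $F(\infty)=0$. Outcomes are binary and independent, and $\mu_\infty$ is the fair coin. Under $\mu_k$ the probability of $1$ is $1/2$ before stage $n_k$, $3/4$ at stage $n_k$, and $1/2+1/k$ afterwards. Here $n_k\ge2^k$ is increasing.

Conditions (i)–(iii) hold. At $\infty$, take $U=\{k>2/\varepsilon\}\cup\{\infty\}$ and split the rest into singletons. At $k$, take $U=\{k\}$ and split the rest into the singletons $j<k$ and the set of all larger parameters. The average over that set forecasts at most $1/2+1/(k+1)$ outside the stages $n_j$.

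Under $\mu_\infty$, each ratio $\mu_j(\omega^n)/\mu_\infty(\omega^n)$ with $j$ finite tends to zero. Choose $n_k$ recursively so that, with probability at least $1-2^{-k}$,
$$\sum_{j<k}F(j)\,\mu_j(\omega^{n_k-1})\le F(k)\,\mu_\infty(\omega^{n_k-1}).$$
At that date the parameters $j\ge k$ have likelihood ratio one, and $\sum_{j>k}F(j)=F(k)$. So $k$ has posterior at least $1/3$, and the forecast at stage $n_k$ is at least $1/2+1/12$. By the Borel–Cantelli lemma, merging fails $\mu_\infty$-a.s.

Thus Theorem B of LS, which asserts merging at every parameter, needs the further requirement that the *average* $\mu_U$ be asymptotically $\varepsilon$-near $\mu_\theta$. Their proof uses this, and with it their statement follows from Theorem A.

We turn to the size of the exceptional set.

**DEFINITION 3.4.** A family is *compact* if $(\Theta,\varrho)$ is a compact metric space, $F$ is a Borel measure of full support, and $\theta\mapsto\mu_\theta$ is continuous for the uniform distance. It is *$d$-regular* if, in addition, there is $L\ge1$ such that for all $\theta,\theta',h$ and $0<r\le1$,
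$$\sum_a\Big(\sqrt{\mu_\theta(a\mid h)}-\sqrt{\mu_{\theta'}(a\mid h)}\Big)^2\le L\,\varrho(\theta,\theta')^2,\qquad F(B(\theta,r))\ge r^d/L.$$
Here $B(\theta,r)$ is the closed ball.

The basic $d$-regular example is the *coin family*. Its parameter set is $K=[1/4,3/4]^d$ with the maximum norm and the uniform prior. At each stage $\mu_\theta$ tosses $d$ independent coins with biases $\theta_1,\dots,\theta_d$.

**DEFINITION 3.5.** Let $0\le c<\infty$. The parameter $\theta$ is *$(g,c)$-separated at $\omega$* if every $\theta'$ satisfies, at $\omega$,
$$e_s(\mu_{\theta'},\mu_\theta)\to0\qquad\text{or}\qquad\sigma_g(\mu_{\theta'},\mu_\theta)\ge c.$$
It is *$(g,c)$-separated* if this holds $\mu_\theta$-a.s. The *exceptional set* $X(g,c)$ consists of those $\theta$ for which the following set of paths is not $\mu_\theta$-null: the paths at which $\theta$ is $(g,c)$-separated and $e_s(\mu_\Theta,\mu_\theta)\not\to0$.

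In a compact family, $\mu_\theta(h)>0$ implies $\mu_\Theta(h)>0$. Hence $X(g,c)$ contains every $(g,c)$-separated parameter at which weak merging fails, and $X(g,0)$ is the set of all parameters at which it fails.

**DEFINITION 3.6.** A probability measure $\rho$ *$(g,c)$-beats* the belief at $\omega$ if the ratios $M_n=\rho(\omega^n)/\mu_\Theta(\omega^n)$ are defined and unbounded, and $\limsup_n(\log M_n)/g(n)\ge c$. A set $E\subset\Theta$ is *$(g,c)$-thin* if a single $\rho$ does so with positive $\mu_\theta$-probability for every $\theta\in E$.

**THEOREM C.** (i) *In a compact family, $X(g,c)$ is $(g,c)$-thin, for every rate $g$ and every $c\ge0$.*

(ii) *In a $d$-regular family, every $(\log,c)$-thin set, and in particular $X(\log,c)$, has Hausdorff dimension at most $d-2c$ if $0<c\le d/2$. It is empty if $c>d/2$.*

For the converse, fix a pair $(x,y)$ attaining $\kappa_*=\kappa(3/4)$. Then $x\ge3/4$ and $0<y\le1/4$. Also $x<1$, since $\mathrm{kl}(1-v,\frac14-v)=\log4+v\log v+O(v)$ is less than $\mathrm{kl}(1,\frac14)$ for small $v>0$.

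An *extension by a rival* of a family has outcomes in $A\times\{0,1\}$. Under an old parameter $\theta$, the first coordinates follow $\mu_\theta$ and the second are independent tosses of a coin with bias $x$. There is one new, isolated parameter $*$, with some rule $\mu_*$, and the prior is $\frac12F+\frac12\delta_*$. An extension preserves compactness, $d$-regularity, and the distances between the forecasts of old parameters.

**THEOREM D.** (i) *Consider a compact family, a rate with $g(n+1)-g(n)\to0$, and $c\ge0$. If $E$ is a $(g,c)$-thin set of $(g,c)$-separated parameters, then $E\subset X(g,c)$ in some extension by a rival.*

(ii) *Let $E\subset K$ be nonempty and $c\ge0$. Some extension of the coin family by a rival has $E\subset X(\log,c)$ if and only if*
$$E\text{ has Lebesgue measure zero}\qquad\text{and}\qquad\dim_HE\le d-2c.$$
*In that case the rival can be chosen so that every $\theta\in E$ is $(\log,c)$-separated and the forecast errors fail to vanish $\mu_\theta$-almost surely. If $\dim_HE<d-2c$, one can also make all parameters $(\log,c)$-separated.*

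## 4. PROOFS OF THEOREMS A–D

We use two standard facts. First, for probability measures $\rho$ and $\mu$, the ratio $\rho(\omega^n)/\mu(\omega^n)$ is a nonnegative $\mu$-supermartingale. It is therefore a.s. bounded, and it ever reaches a level $z$ with probability at most $1/z$.

Second, let $I_s\in\{0,1\}$ be determined by $\omega^s$, let $\xi_s$ be determined by $\omega^{s+1}$ with $|\xi_s|\le CI_s$, and put $k_n=\sum_{s<n}I_s$. Then
$$\sum_{s<n}\big(\xi_s-E[\xi_s\mid\omega^s]\big)=o(k_n)\qquad\text{a.s. on }\{k_n\to\infty\}.\tag{2}$$
Indeed, dividing the $s$th term by $\max(k_{s+1},1)$ gives an $L^2$-bounded martingale, and Kronecker's lemma applies.

The main tool says that forecast errors can be exploited at the rate $\kappa$ by one measure, chosen without knowledge of the truth. We say that a set $\mathcal Q$ of rules *tracks* $\mu$ at $\omega$ if $\inf_{q\in\mathcal Q}\limsup_se_s(q,\mu)=0$.

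**LEMMA 1.** *Let $\mathcal N$ and $\mathcal Q$ be nonempty countable sets of rules. There is a probability measure $\rho$ such that the following holds for every rule $\mu$ and $\mu$-a.e. $\omega$ at which $\mathcal Q$ tracks $\mu$. Whenever $\nu\in\mathcal N$, $0<\delta<1$, $0<b<\kappa(\delta)$ and $N_n(\nu,\mu;\delta)\to\infty$,*
$$\rho(\omega^n)\ge e^{\,bN_n(\nu,\mu;\delta)}\,\nu(\omega^n)\qquad\text{for all large }n.$$

**LEMMA 2.** *In the coin family, let $E$ be a nonempty Lebesgue null set of Hausdorff dimension $D$. There is a probability measure that $(\log,(d-D)/2)$-beats the belief $\mu_\theta$-a.s. for every $\theta\in E$.*

Both lemmas are proved in the Appendix.

*Proof of Theorem A.* Since $\tilde\mu(\omega^n)/\mu(\omega^n)$ is a.s. bounded, $\Delta\ge0$ a.s. Fix $\varepsilon$ and apply Lemma 1 with $\mathcal N=\{\nu_j\}$ and $\mathcal Q=\{\mu\}$.

Consider a typical $\omega$ and an index $j$ with $\sigma_g(\nu_j,\mu)>\Delta$. Choose $\delta$ and $0<b<\kappa(\delta)$ such that $b\liminf_n N_n/g(n)>\Delta$, where $N_n=N_n(\nu_j,\mu;\delta)$. Then $N_n\to\infty$, and for large $n$
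$$\frac{\nu_j(\omega^n)}{\tilde\mu(\omega^n)}\le\frac{\rho(\omega^n)}{\mu(\omega^n)}\cdot\frac{\mu(\omega^n)}{\tilde\mu(\omega^n)}\,e^{-bN_n}\longrightarrow0.$$
So the posterior weight of every such $j$ vanishes. The forecast of $\tilde\mu$ is the posterior average of the forecasts of the $\nu_j$. Hence $\limsup_s e_s(\tilde\mu,\mu)\le\varepsilon$ a.s. Let $\varepsilon\to0$ along a sequence. ∎

*Proof of Theorem B.* Let $P(d\theta,d\omega)=F(d\theta)\mu_\theta(d\omega)$, and draw $\theta_1,\theta_2,\dots$ independently from $F$. For $P$-a.e. $(\theta,\omega)$, the sample almost surely meets each of the sets in Definition 3.3 with $\varepsilon=1,\frac12,\frac13,\dots$. By Fubini's theorem we can therefore fix one sequence such that $\mathcal Q=\{\mu_{\theta_k}\}$ tracks $\mu_\theta$ at $\omega$ for $P$-a.e. $(\theta,\omega)$.

Apply Lemma 1 with this $\mathcal Q$ and $\mathcal N=\{\mu_\Theta\}$. Let $Z$ be the set of paths on which $\mu_\Theta(\omega^n)$ vanishes for some $n$ or $\rho(\omega^n)/\mu_\Theta(\omega^n)$ is unbounded. Then $\mu_\Theta(Z)=0$, so $\mu_\theta(Z)=0$ for $F$-a.e. $\theta$.

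If $e_s(\mu_\Theta,\mu_\theta)\not\to0$, then $N_n(\mu_\Theta,\mu_\theta;\delta)\to\infty$ for some $\delta$. For almost every $\theta$, Lemma 1 places $\mu_\theta$-almost every such path in $Z$. ∎

*Proof of Theorem C.* (i) Let $\mathcal U$ be a countable base of nonempty open sets that includes $\Theta$. Apply Lemma 1 with $\mathcal N=\{\mu_U:U\in\mathcal U\}$, and with $\mathcal Q$ the rules of a countable dense set of parameters. This $\mathcal Q$ tracks every $\mu_\theta$ at every path.

Fix $\theta$. Let $\omega$ be a path at which $\mu_\theta(\omega^n)>0$ for all $n$, the conclusion of Lemma 1 holds for $\mu_\theta$, the parameter $\theta$ is $(g,c)$-separated, and $e_s(\mu_\Theta,\mu_\theta)\not\to0$. For $\theta\in X(g,c)$ these paths do not form a null set. It therefore suffices to show that $\rho$ $(g,c)$-beats the belief at $\omega$.

Lemma 1 with $\nu=\mu_\Theta$ gives $M_n\to\infty$. Hence $\gamma=\limsup_n(\log M_n)/g(n)\ge0$. Suppose that $\gamma<c$, and fix $\varepsilon>0$. We assign to each $\theta'$ a neighborhood $U\in\mathcal U$.

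If $e_s(\mu_{\theta'},\mu_\theta)\to0$, choose $U$ so small that $\sup_{\theta''\in U}e_s(\mu_{\theta''},\mu_\theta)\le\varepsilon$ for all large $s$.

Otherwise $\sigma_g(\mu_{\theta'},\mu_\theta)>\gamma$. By left-continuity of $\kappa$, there are $0<\delta'<\delta$ and $0<b<\kappa(\delta')$ such that
$$b\liminf_nN_n(\mu_{\theta'},\mu_\theta;\delta)/g(n)>\gamma.$$
Choose $U$ so that the rules of its members lie within uniform distance $\delta-\delta'$ of $\mu_{\theta'}$. We claim that the posterior probability of $U$ tends to zero. This is clear if $\mu_U(\omega^n)=0$ for some $n$. If not, the forecasts of $\mu_U$ along $\omega$ are averages of forecasts of members of $U$, so
$$N_n(\mu_U,\mu_\theta;\delta')\ge N_n(\mu_{\theta'},\mu_\theta;\delta).$$
Lemma 1 then gives, for large $n$,
$$\frac{F(U)\mu_U(\omega^n)}{\mu_\Theta(\omega^n)}\le M_n\exp\big(-bN_n(\mu_{\theta'},\mu_\theta;\delta)\big)\longrightarrow0.$$

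Finitely many of these neighborhoods cover $\Theta$. Those of the second kind have vanishing posterior, and on those of the first kind the errors are eventually at most $\varepsilon$. Thus $\limsup_s e_s(\mu_\Theta,\mu_\theta)\le\varepsilon$ for every $\varepsilon$, a contradiction.

(ii) Let $\rho$ show that $E$ is $(\log,c)$-thin, and fix $0<b<c$. Let $Z_k$ be the event that $M_n$ is defined and at least $2^{bk}$ for some $n\le2^k$. Then $\mu_\Theta(Z_k)\le2^{-bk}$.

A path at which $\rho$ $(\log,c)$-beats the belief lies in infinitely many $Z_k$. By the Borel–Cantelli lemma, each $\theta\in E$ therefore lies in infinitely many of the sets
$$E_k=\{\theta:\ \mu_\theta(Z_k)\ge2k^{-2}\}.$$

Regularity and induction on $n$ give
$$\sum_{h\in A^n}\sqrt{\mu_\theta(h)\mu_{\theta'}(h)}\ge1-\tfrac12nL\varrho(\theta,\theta')^2.$$
Total variation is at most $\sqrt{2(1-\text{affinity})}$, where the affinity is the left side. So the two measures differ by at most $\sqrt{nL}\,\varrho(\theta,\theta')$ on events determined by $n$ stages. Put $r_k=2^{-k/2}k^{-2}L^{-1/2}$. Then $\mu_{\theta'}(Z_k)\ge k^{-2}$ whenever $\theta'$ is within $r_k$ of a point of $E_k$.

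Suppose $J$ points of $E_k$ have mutual distances greater than $2r_k$. Integrating over the disjoint balls of radius $r_k$ around them gives $Jr_k^dL^{-1}k^{-2}\le2^{-bk}$. Hence
$$J\le Ck^{2d+2}\,2^{(d/2-b)k},\tag{3}$$
with $C$ independent of $k$.

If $c>d/2$, take $b>d/2$. Then $E_k$ is empty for large $k$, and so $E$ is empty. If $c\le d/2$, a maximal such set of points gives a cover of $E_k$ by $J_k$ balls of radius $2r_k$. By (3), $\sum_kJ_kr_k^s<\infty$ for every $s>d-2b$. Since $E\subset\bigcup_{k\ge k_0}E_k$ for every $k_0$, its $s$-dimensional Hausdorff measure is zero. Let $b\uparrow c$. ∎

*Proof of Theorem D.* (i) Let $\rho$ show that $E$ is thin. If $c>0$, choose a nondecreasing sequence $c_m\in[0,c)$ tending to $c$. If $c=0$, put $c_m=0$. Write a path of the extension as $(\alpha,\beta)$, with $\beta$ binary. Let $M_n=\rho(\alpha^n)/\mu_\Theta(\alpha^n)$, taken to be $0$ if undefined.

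The rival draws the first coordinate according to $\rho$. Independently, it draws the second with bias $y$ at certain stages, called *tests*, and with bias $x$ at all others. Let $\tau_n$ be the number of tests among the first $n$ stages. Let $\Lambda_n$ be the product over those tests of $y/x$ or $(1-y)/(1-x)$, according as the second coordinate was $1$ or $0$. The posterior odds of $*$ are $R_n=M_n\Lambda_n$.

Tests are defined recursively, using a counter $m$ that starts at $1$. Stage $1$ is not a test. Stage $n+1$ is a test if

(a) $R_n\ge m$, in which case the counter is then raised by one; or

(b) $\kappa_*\tau_n<c_mg(n)$.

On any path where the counter reaches $m$,
$$\liminf_n\kappa_*\tau_n/g(n)\ge c_m.\tag{4}$$
Indeed, from then on $\kappa_*\tau_n-c_mg(n)$ rises by $\kappa_*-o(1)$ whenever it is negative, and otherwise falls by at most $o(1)$.

Fix $\theta\in E$. We claim that the counter tends to infinity almost surely on the event that $\rho$ $(g,c)$-beats $\mu_\Theta$ at $\alpha$. Suppose instead that it stops at $m$. Then $R_n<m$ for large $n$, and all later tests arise from (b), so
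$$\kappa_*\tau_n\le c_mg(n)+O(1).$$
If $\tau_n$ is bounded, then $\Lambda_n$ is eventually a positive constant and $R_n$ is unbounded, a contradiction. If $\tau_n\to\infty$, then $0<c_m<c$. By (2), $\log\Lambda_n=-(\kappa_*+o(1))\tau_n$ a.s. Therefore $\limsup_n(\log R_n)/g(n)\ge c-c_m>0$, again a contradiction.

At each test, the forecasts of $*$ and $\theta$ differ by at least $x-y\ge3/4$. When the counter tends to infinity, (4) and the left-continuity of $\kappa$ give $\sigma_g(\mu_*,\mu_\theta)\ge c$. The old parameters remain separated as before.

Finally, consider the test at which the counter leaves $m$. The belief gives the second coordinate $1$ probability at most $y+1/(m+1)$, while its true probability is $x$. So the forecast errors do not vanish, and $\theta\in X(g,c)$.

(ii) Every extension of the coin family is $d$-regular, so its prior is diffuse. Necessity follows from Theorems B and C.

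For sufficiency, note that distinct parameters in $K$ have forecasts at a constant positive distance, so their index is infinite at every path. Apply the construction in (i) to the measure of Lemma 2. It beats the belief almost surely, so the conclusions hold almost surely.

If $c'=(d-\dim_HE)/2>c$, run the construction for $c'$ and take $c_1=c$. Then (4) with $m=1$ holds on every path. Since the index is symmetric, all parameters, including $*$, are $(\log,c)$-separated. ∎

## 5. LARGE GAMES WITH INCOMPLETE INFORMATION

An equilibrium $f$ of the game in Section 2 defines the family $(\mu_t)_{t\in T}$ with prior $F$. The notions of Section 3 refer to this family.

**THEOREM E.** *Let $f$ be an equilibrium of a repeated game with independent types and finite action sets.*

(i) *Play converges at every $t$ for which $\mu_T$ and $\mu_t$ satisfy the hypothesis of Theorem A.*

(ii) *If $F$ is diffuse, play converges at $F$-almost every $t$.*

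(iii) *Suppose the family is $d$-regular. The $(\log,c)$-separated profiles at which play does not converge form a set of Hausdorff dimension at most $d-2c$ if $0<c\le d/2$. There are none if $c>d/2$.*

(iv) *Conversely, let $c\ge0$ and let $E\subset K$ be a nonempty Lebesgue null set with $\dim_HE\le d-2c$. There are a two-player game with $T=K\cup\{*\}$ and an equilibrium with a $d$-regular family, such that every $t\in E$ is $(\log,c)$-separated and play does not converge at $t$.*

Part (i) contains Theorem C of LS for finite action sets, with accommodation read as after Example 3.2. Part (ii) dispenses with separation. It applies, for instance, to any equilibrium in which every type uses a strategy of bounded recall. The prior is arbitrary and the bound may depend on the type, because these strategies form a separable set for the uniform distance.

The link with merging is the following version of the argument of Kalai and Lehrer (1993b) and LS.

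**LEMMA 5.1.** *If $f$ is an equilibrium and $\mu_T$ weakly merges to $\mu_t$, then play converges at $t$.*

*Proof.* Use $\bar f$ as the rule of $\mu_T$, and write $e_s=e_s(\mu_T,\mu_t)$. For $s\ge S$ and $k\ge0$,
$$E_{\mu_t}[e_{s+k}\mid\omega^s]\le E_{\mu_t}\big[\sup_{r\ge S}e_r\mid\omega^s\big].$$
The right side tends a.s. to $\sup_{r\ge S}e_r$. Letting $S\to\infty$, we see that a.s. the left side tends to $0$ for every $k$. Fix such an $\omega$, at which also $\mu_t(\omega^s)$ and $\mu_T(\omega^s)$ are always positive.

Suppose that, along a subsequence, the continuations of $f^t$ after $\omega^s$ play $(\varepsilon,l)$-like no CINE. Pass to a further subsequence along which the continuations of $f^t$ and $\bar f$ converge at every history, to profiles $\varphi$ and $\bar\varphi$.

The history $\omega^s$ has positive probability under $(f_i^{t_i},\bar f_{-i})$. So the continuation of $f_i^{t_i}$ is a best response to that of $\bar f_{-i}$. Discounted payoffs are continuous in the product topology, and hence $\varphi_i$ is a best response to $\bar\varphi_{-i}$.

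For a history $h$ of length $k$,
$$\mu_t(h\mid\omega^s)\,\big\|\bar f(\cdot\mid\omega^sh)-f^t(\cdot\mid\omega^sh)\big\|\le E_{\mu_t}[e_{s+k}\mid\omega^s]\to0.$$
Thus $\varphi$ and $\bar\varphi$ agree, player by player, at every history that $\varphi$ reaches with positive probability. It follows that $\varphi$, $\bar\varphi$ and each $(\varphi_i,\bar\varphi_{-i})$ induce the same distribution of play. Therefore $\bar\varphi$ is a CINE at $t$. Far along the subsequence, the continuations of $f^t$ play $(\varepsilon,l)$-like $\bar\varphi$, a contradiction. ∎

*Proof of Theorem E.* Parts (i)–(iii) follow from Lemma 5.1 and Theorems A, B and C, respectively.

For (iv), take the extension given by Theorem D(ii). Player 2 has types $K\cup\{*\}$, actions $\{0,1\}^d\times\{0,1\}$, and payoff zero. Each of his types follows its rule, ignoring player 1. Player 1 has one type and discount factor $1/10$. She guesses the last coordinate of player 2's action, receiving $1$ if right and $0$ if wrong. She guesses $1$ exactly when her forecast gives it probability at least $1/2$.

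This is an equilibrium. Player 1's strategy is a factor common to all the rules $\mu_t$, so regularity and separation are inherited from the extension.

Let $t\in E$. By the proof of Theorem D, there are almost surely infinitely many stages at which player 1 guesses $0$ although the last coordinate is $1$ with probability $x\ge3/4$. Consider any profile that plays $(1/8,1)$-like the continuation at such a stage. In its first stage player 1 guesses $0$ with positive probability, and player 2 chooses $1$ with probability greater than $5/8$. Replacing that guess by $1$ gains more than $1/4$ immediately and loses at most $1/9$ later, both measured in first-stage units. So the profile is not a CINE. ∎

## 6. CONCLUSION

Positive probability of neighborhoods is enough for learning at almost every type. What separation does is shrink the exceptional null set, and in regular families a sufficiently strong logarithmic separation removes it.

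### 6.1. *Conditions on Primitives*

As in LS, our hypotheses concern the equilibrium strategies. We have not shown that a given game has an equilibrium satisfying them. In addition, the converse in Theorem E(iv) uses an indifferent player. Strict incentives might force smaller exceptional sets.

### 6.2. *Larger Type Spaces*

Theorems C(i) and D(i) apply to infinite-dimensional compact families and to rates such as $n^a$ with $0<a<1$. We have described the thin sets geometrically only in the regular case. A description in terms of metric entropy and prior mass would give the corresponding result for those families.

## APPENDIX

*Proof of Lemma 1.* Fix $\nu\in\mathcal N$, $q\in\mathcal Q$, and rationals $\delta_0,\eta$ with $0<3\eta<\delta_0<1$. Call a history $h$ *active* if
$$\|q(\cdot\mid h)-\nu(\cdot\mid h)\|>\delta_0-\eta.$$
At an active $h$ put
$$B=\{a:q(a\mid h)>\nu(a\mid h)\},\quad p=\nu(B\mid h),\quad p_1=p+\eta,\quad p_2=p+\delta_0-2\eta.$$
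Since $q(B\mid h)>p+\delta_0-\eta$, we have $\eta\le p_1<p_2<1-\eta$.

Define $W(h,a)=p_2/p_1$ for $a\in B$, and $W(h,a)=(1-p_2)/(1-p_1)$ for $a\notin B$. At inactive histories put $W=1$. Then $\eta\le W\le1/\eta$. At an active history,
$$\sum_a\nu(a\mid h)W(h,a)=p\,\frac{p_2}{p_1}+(1-p)\frac{1-p_2}{1-p_1}\le1,$$
because the middle expression increases in $p$ and equals $1$ at $p=p_1$.

Let $\rho'$ be the rule with $\rho'(a\mid h)$ proportional to $\nu(a\mid h)W(h,a)$. Then
$$\rho'(\omega^n)\ge\nu(\omega^n)\prod_{s<n}W(\omega^s,\omega_{s+1}).\tag{5}$$
Let $\rho$ be a mixture, with positive weights, of the countably many measures $\rho'$ obtained in this way. It does not depend on $\mu$.

Now fix $\mu$. Almost surely, (2) holds for all these countably many choices, with $\xi_s=\log W(\omega^s,\omega_{s+1})$ and with $I_s$ the indicator that $\omega^s$ is active. Take such an $\omega$ at which $\mathcal Q$ tracks $\mu$, and let $\nu,\delta,b$ be as in the statement. By left-continuity, choose $\delta_0\le\delta$ and $\eta$ with $\kappa(\delta_0-3\eta)>b$. Then choose $q\in\mathcal Q$ and $S$ such that $e_s(q,\mu)<\eta$ for $s\ge S$.

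If $s\ge S$ and $e_s(\nu,\mu)>\delta$, then $\omega^s$ is active. Hence $k_n\ge N_n(\nu,\mu;\delta)-S$, and $k_n\to\infty$. If $s\ge S$ and $\omega^s$ is active, then $\mu(B\mid\omega^s)>p_2$. The conditional mean of $\xi_s$ increases in this probability, so
$$E_\mu[\xi_s\mid\omega^s]\ge\mathrm{kl}(p_2,p_1)\ge\kappa(\delta_0-3\eta).$$
By (2), the logarithm of the product in (5) is at least $(\kappa(\delta_0-3\eta)-o(1))k_n$. The strict inequality $\kappa(\delta_0-3\eta)>b$ absorbs both $S$ and the weight of $\rho'$ in $\rho$. ∎

*Proof of Lemma 2.* Let $F^{(n)}$ be the posterior after $n$ stages, and put $v_n=\sqrt{(\log n)/n}$. We first show that for every $\theta\in K$,
$$F^{(n)}\big(B(\theta,5v_n)\big)\to1\qquad\mu_\theta\text{-a.s.}\tag{6}$$
The posterior is a product over coordinates, so we may take $d=1$. By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical frequency $p$ eventually satisfies $|p-\theta|\le v_n$. The posterior density at $z\in[1/4,3/4]$ is proportional to $\exp(-n\,\mathrm{kl}(p,z))$, and
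$$2(p-z)^2\le\mathrm{kl}(p,z)\le\tfrac{16}3(p-z)^2.$$
For large $n$, the integral of this exponential over $|z-\theta|\le v_n$ is at least $v_nn^{-64/3}$. Its integral over $|z-\theta|>5v_n$ is at most $n^{-32}$. This proves (6).

If $D<d$, choose $s_m\in(D,d)$ decreasing to $D$. If $D=d$, put $s_m=d$. In either case $E$ has $s_m$-dimensional Hausdorff measure zero. So we can cover $E$ by balls $B(z_{mi},r_{mi})$ with centers in $K$ such that
$$0<r_{mi}<1/m,\qquad\sum_ir_{mi}^{s_m}\le4^{-m}.$$
Define
$$u=C\sum_{m,i}2^m\,r_{mi}^{\,s_m-d}\,\mathbf 1_{B(z_{mi},2r_{mi})}.$$
Since $F(B(z,2r))\le(8r)^d$, the sum has a finite, positive integral. Choose $C$ so that $\int u\,dF=1$, and let $\rho=\int u(\theta)\mu_\theta\,dF(\theta)$. Then $M_n=\int u\,dF^{(n)}$.

Fix $\theta\in E$, and let $r_m$ be the radius of a ball of the $m$th cover that contains $\theta$. Then $u\ge C2^mr_m^{s_m-d}$ on $B(\theta,r_m)$. Put $n_m=\lceil r_m^{-2}\log^2(1/r_m)\rceil$. We have $n_m\to\infty$, $v_{n_m}=o(r_m)$ and $\log n_m\sim2\log(1/r_m)$. By (6), almost surely
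$$M_{n_m}\ge\tfrac12C\,2^m\,r_m^{\,s_m-d}\qquad\text{for all large }m.$$
Thus $M_n$ is unbounded, and $\limsup_n(\log M_n)/\log(n+1)\ge(d-D)/2$. ∎
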